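# THE DIMENSION OF HIGH-PRECISION JOHNSON–LINDENSTRAUSS EMBEDDINGS INTO $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rows a linear map from $\ell_2^d$ into $\ell_1$ needs in order to preserve the lengths of $n$ vectors within $1\pm\varepsilon$, when the precision is high. For $\exp(-d^{c})\le\varepsilon\le d^{-C}$ and $\varepsilon^{-C}\le n\le e^{d}$, where $c,C>0$ are absolute constants, the answer is

$$\Theta\left(\frac{\log n}{\varepsilon^2}\left(\frac{\log d}{\log(1/\varepsilon)}\right)^{3/2}\right).$$

The upper bound is attained by an oblivious reweighting of a random projection. The lower bound holds even for matrices chosen with knowledge of the vectors. In the same range of $\varepsilon$, we find the number of segments needed to approximate the Euclidean ball by a zonotope, up to a factor $O(\log\log(1/\varepsilon))$. The embedding bounds extend to $\ell_p$ for fixed $1\le p<2$, with exponent $p+1/2$.

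**Key words.** Johnson–Lindenstrauss lemma, Dvoretzky's theorem, zonotopes, lower bounds

**AMS subject classifications.** 46B07, 52A21, 68Q17

## 1. Introduction.

Euclidean data can be easier to search once it has been moved into $\ell_1$. This is the first step in the nearest neighbor algorithm of Ailon and Chazelle [1], whose fast Johnson–Lindenstrauss transform maps $n$ vectors into $\ell_1^k$ with $k=O(\varepsilon^{-2}\log n)$. We ask how far this value of $k$ can be lowered.

Fix $1\le p<2$. Constants may depend on $p$ and on nothing else. Write $|\cdot|$ for the Euclidean norm. Let $k_p(n,d,\varepsilon)$ be the least $k$ such that every set $X$ of $n$ vectors in $\mathbb R^d$ admits a $k$-by-$d$ matrix $\Phi$ with

$$(1-\varepsilon)|x|\le\|\Phi x\|_p\le(1+\varepsilon)|x| \tag{1}$$

for all $x\in X$. We write $n=\infty$ for the case $X=\mathbb R^d$. The answer turns out to be governed by

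$$K=\left\lceil\frac{\log(1/\varepsilon)}{\log d}\right\rceil .$$

Our main result is that, for $\exp(-d^c)\le\varepsilon\le d^{-C}$ and $\varepsilon^{-C}\le n\le\infty$,

$$c\,\frac{\min\{\log n,\;d\}}{\varepsilon^2K^{p+1/2}}\;\le\;k_p(n,d,\varepsilon)\;\le\;C\,\frac{\min\{\log n,\;d\log K\}}{\varepsilon^2K^{p+1/2}}. \tag{2}$$

The two sides agree up to a constant whenever $n\le e^{O(d)}$. In this range of $\varepsilon$ we have $k_p>d$, so (2) measures the cost of changing the norm. A Euclidean target would need only $d$ rows.

### 1.1. History of the dimension bounds.

For a Euclidean target, the bound of Johnson and Lindenstrauss [12] is now fully understood. The lower bounds are due to Larsen and Nelson [13] and Alon and Klartag [2], and Jain [10] matched them for all parameters.

For $p<2$, most work concerns $n=\infty$, where the question is the dependence on $\varepsilon$ in Dvoretzky's theorem. Sharpening Figiel, Lindenstrauss, and Milman [8], Gordon [9] proved $k_p=O(d/\varepsilon^2)$. Random subspaces are studied in detail in [18]. Reis and Rothvoss [20] recently obtained the same bound for every subspace of $\ell_1$. Lower bounds for the *worst* $d$-dimensional subspace of $L_p$ were given by Li, Wang, and Woodruff [16] and by Li [14].

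When $d$ is fixed, the answer is different. Bourgain, Lindenstrauss, and Milman [7] proved $k_1\ge c(d)\varepsilon^{-2(d-1)/(d+2)}$, and this exponent is optimal [6, 17, 21]; see [15] for other $p$. To our knowledge, the rate at which the optimum departs from Gordon's bound in high dimension had not been identified.

### 1.2. High-precision embeddings.

We prove the two halves of (2) independently.

- The upper bound (section 2) rescales the rows of a random projection so as to cancel the part of the error that has degree $O(K)$. The matrix does not depend on $X$.
- The lower bound (section 3) applies to every matrix. From its rows we build a polynomial vector field of degree $\Theta(K)$, and we move a Gaussian vector one step along this field. The step is too short to make the vector very atypical, yet it changes the distortion by a definite amount.

The saving can exceed the factor $\log n$ itself. For $p=1$, $\varepsilon=\exp(-d^c)$, and $n=\lceil\varepsilon^{-C}\rceil$, the optimal number of rows is $o(\varepsilon^{-2})$. For $n=\infty$, the two sides of (2) differ by $O(\log K)$. Thus, in the stated range of $\varepsilon$, the least number of segments in a zonotope that approximates the ball within $1\pm\varepsilon$ is $d\varepsilon^{-2}K^{-3/2}$ up to that factor.

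Several ingredients are borrowed. The reweighting is the method of control variates [19], and removing a polynomial part before sampling is also central to the fixed-dimensional constructions [6, 17, 21]. Lemma 3 is a Gaussian form of the harmonic analysis in [7]. The weights in section 3.2 are a constrained equilibrium measure from potential theory. Improving a random point by local moves is familiar from constraint satisfaction [4] and spin glasses [22]. The main work here is to analyze such a move for arbitrary rows, to accuracy $\varepsilon$, with no loss in $K$.

## 2. A reweighted random projection.

Assume $d\ge3$. Let $\sigma$ be the uniform probability measure on $S^{d-1}$, and put $\gamma=\int|\langle\theta,x\rangle|^p\,d\sigma(\theta)$ for a unit vector $x$. Then $\gamma=\Theta(d^{-p/2})$ and $\gamma\ge1/d$. Let $H_l$ be the monic Hermite polynomials and $Z\sim N(0,1)$. For even $l\ge2$ we have $\mathbf E[|Z|^pH_l(Z)]=p(p-2)\cdots(p-l+2)\,\mathbf E|Z|^p$. By Stirling's formula, in Gaussian $L_2$,

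$$|s|^p=\sum_{l\text{ even}}c_l\frac{H_l(s)}{\sqrt{l!}},\qquad |c_l|=\Theta(l^{-p/2-3/4})\quad(l\ge2). \tag{3}$$

Set $t=\lfloor K/3\rfloor$. Let $Y_1,\dots,Y_N$ be an orthonormal basis of the spherical harmonics of degrees $1,\dots,t$. Then $N\le d^{t+1}$ and $\sum_aY_a^2=N$ everywhere. The matrix $\Phi$ is built as follows:

- Draw $\theta_1,\dots,\theta_k$ independently from $\sigma$. For a function $f$, write $\mathcal E(f)=\frac1k\sum_jf(\theta_j)-\int f\,d\sigma$.
- Put $\varphi=\sum_a\mathcal E(Y_a)Y_a$ and $w_j=\max\{0,1-\varphi(\theta_j)\}/k$.
- Let the $j$th row of $\Phi$ be $(w_j/\gamma)^{1/p}\theta_j$.

The polynomial $\varphi$ records where the sample is too dense, and the weights compensate for it. The error that remains comes from the tail of (3).

**LEMMA 1 (the reweighting lemma).** *Let $K$ exceed a large enough constant. Let $X$ be a set of $n$ unit vectors, or the whole sphere if $n=\infty$, and put $h=\min\{\log 2n,\,d\log K\}$. If $k=\lceil C_1\varepsilon^{-2}K^{-p-1/2}h\rceil$ for a large enough constant $C_1$, then with probability at least $2/3$, (1) holds for all $x\in X$.*

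*Proof.* For a unit vector $x$, let $f_x(\theta)=|\langle\theta,x\rangle|^p/\gamma$. Let $r_x$ be $f_x$ minus its orthogonal projection onto the polynomials of degree at most $t$. The density of $\sqrt d\langle\theta,x\rangle$ is $O(1)\cdot(1-s^2/d)^{(d-3)/2}=O(e^{-s^2/2})$. Truncating (3) therefore gives

$$\|r_x\|_{L_2(\sigma)}=O(\rho),\qquad \rho=K^{-p/2-1/4}.$$

Both $f_x-f_{x'}$ and $r_x-r_{x'}$ have $L_2$-norm $O(|x-x'|)$. In the supremum norm, $r_x$ and $Y_af_x$ are $O(d\sqrt N)$, and so are their Lipschitz constants with respect to $x$.

We use the maximal form of Bernstein's inequality [5]. For $M$ functions with $L_2$-norm at most $s$ and supremum norm at most $b$,

$$\mathbf E\max|\mathcal E(f)|=O\left(s\sqrt{\frac{\log 2M}{k}}+b\,\frac{\log 2M}{k}\right).$$

If $h=\log 2n$, apply this to the functions $r_x$, $x\in X$. Otherwise, apply it to a $\rho$-net of the sphere, and then to the increments between successive $2^{-i}\rho$-nets, whose sizes are $\exp O(d(i+\log K))$. Either way,

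$$\mathbf E\sup_{x\in X}|\mathcal E(r_x)|=O\big(\rho\sqrt{h/k}+d\sqrt N\,h/k\big).$$

Chaining with Hoeffding's inequality gives $\mathbf E\sup_x|\mathcal E(Y_af_x)|=O(d\sqrt{Nd/k})$ for each $a$. Finally, $\mathbf E\sum_a\mathcal E(Y_a)^2=N/k$. By Markov's inequality, with probability at least $2/3$ the three quantities

$$\sup_{x\in X}|\mathcal E(r_x)|,\qquad\sum_a\sup_x|\mathcal E(Y_af_x)|,\qquad\sum_a\mathcal E(Y_a)^2$$

are at most ten times their expectations. In that event $|\varphi|\le4N/\sqrt k<1$, so no weight is truncated, and

$$\|\Phi x\|_p^p-1=\mathcal E(f_x)-\int\varphi f_x\,d\sigma-\mathcal E(\varphi f_x)=\mathcal E(r_x)-\sum_a\mathcal E(Y_a)\,\mathcal E(Y_af_x).$$

This is $O(\rho\sqrt{h/k}+N^2d^2h/k)$. The first term is at most $\varepsilon/2$ by the choice of $C_1$. The second is $O(d^{2t+4}K^3\varepsilon^2)$, which is at most $\varepsilon/2$ because $\varepsilon<d^{1-K}$. ∎

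## 3. The lower bound.

We first treat matrices that are accurate on most of the sphere. Finite sets are handled in section 3.5.

**LEMMA 2 (the drift lemma).** *There are constants $\alpha,K_0>0$ with the following property. Suppose that $K\ge K_0$, $\log(1/\varepsilon)\le d^\alpha$, and $20\log(1/\varepsilon)\le h\le d$. If a $k$-by-$d$ matrix satisfies (1) outside a cone $\mathcal B$ with $\sigma(\mathcal B)\le e^{-h}$, then $k=\Omega(\varepsilon^{-2}K^{-p-1/2}h)$.*

The proof occupies sections 3.1–3.4. We may assume that $k\le d/\varepsilon^2$. Set

$$\Lambda=d^\alpha,\quad\beta=d^{-1/1000},\quad q=6K,\quad m=40q,\quad\mathcal D=\{m+2,m+4,\dots,m+2q\}.$$

Constants implied in exponents, as in $\Lambda^{O(1)}$, are absolute and do not depend on $\alpha$. We choose $\alpha$ small enough and then $K_0$ large enough. We have

$$K\le2\Lambda,\qquad d^{-K}\le\varepsilon<d^{1-K},\qquad d\le\Lambda^K\le\varepsilon^{-2\alpha},\qquad d^2\varepsilon\le\beta^{2D}\ \ (D\in\mathcal D). \tag{4}$$

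In particular, $\Lambda$ and $d$ are as large as we like. A factor $\Lambda^{O(1)}$ is absorbed by any fixed positive power of $\beta$, and a factor $\Lambda^{O(K)}$ by any fixed positive power of $\varepsilon$.

### 3.1. Part I: The rows nearly form a design.

Discard zero rows. Let $\theta_j$ be the direction of the $j$th row, and let $w_j$ be proportional to the $p$th power of its length, with $\sum w_j=1$. Let $\mu$ be the measure with mass $w_j$ at $\theta_j$. Put $G_{jj'}=\langle\theta_j,\theta_{j'}\rangle$ and

$$\Delta(x)=\int|\langle\theta,x\rangle|^p\,d(\mu-\sigma)(\theta).$$

On the sphere, the function $\int|\langle\theta,x\rangle|^pd\mu$ lies in $[0,1]$ and has mean $\gamma$. Outside $\mathcal B$ it is constant up to a factor $1+O(\varepsilon)$. Since $e^{-h}\le\varepsilon\gamma$, that constant is $\gamma(1+O(\varepsilon))$. Hence

$$|\Delta(x)|=O(\varepsilon)\,(|x|^2/d)^{p/2}\quad(x\notin\mathcal B),\qquad|\Delta(x)|\le|x|^p\quad(x\in\mathbb R^d). \tag{5}$$

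Write $M_l(\mu)=\int\theta^{\otimes l}d\mu$, and let $|\cdot|$ also denote the Euclidean norm of a tensor. For even $l$ and a unit vector $x$,

$$|M_l(\sigma)|^2=\int\langle\theta,x\rangle^l\,d\sigma\le(l/d)^{l/2}. \tag{6}$$

**LEMMA 3.** *For even $l$, $|M_l(\mu)-M_l(\sigma)|=O(l^2\varepsilon)$. Every even polynomial $f$ of degree at most $K/2$ satisfies $|\int f\,d(\mu-\sigma)|\le\sqrt\varepsilon\,\sup_{S^{d-1}}|f|$.*

*Proof.* For a standard Gaussian vector $y$, (3) and (5) give

$$\sum_{l\text{ even}}c_l^2\,|M_l(\mu)-M_l(\sigma)|^2=\mathbf E[\Delta(y)^2]=O(\varepsilon^2+d^2e^{-h})=O(\varepsilon^2).$$

This proves the first claim. On the sphere, $f(\theta)=\langle S,\theta^{\otimes l}\rangle$ for a symmetric tensor $S$ of even order $l\le K/2$. A symmetric multilinear form on Euclidean space attains its norm on the diagonal [3]. So the entries of $S$ are at most $\sup|f|$ in absolute value, and $|S|\le d^{K/4}\sup|f|$. The second claim follows from the first. ∎

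### 3.2. Part II: Building the drift.

The rows may form clusters, so we first thin them out. Put $B=d\varepsilon^2$. By Lemma 3 and (6),

$$\sum_{j,j'}w_jw_{j'}G_{jj'}^q=|M_q(\mu)|^2=O(q^4\varepsilon^2)\le B/10.$$

Therefore the set $I=\{j:\sum_{j'}w_{j'}G_{jj'}^q\le B\}$ has weight at least $9/10$. For nonnegative numbers $z_j$, define

$$U_D(\theta)=\sum_jz_j\langle\theta_j,\theta\rangle^D,\qquad U=\frac1q\sum_{D\in\mathcal D}U_D.$$

These functions are nonnegative, since every $D\in\mathcal D$ is even. Choose $z$ to minimize

$$\frac12\sum_jz_jU(\theta_j)-\frac1k\sum_jz_j,$$

subject to $0\le z_j\le w_j$ for $j\in I$ and $z_j=0$ otherwise. The $j$th partial derivative is $U(\theta_j)-1/k$. Hence $U(\theta_j)\le1/k$ whenever $z_j>0$. For $j\in I$, either $U(\theta_j)\ge1/k$, or else $z_j=w_j$ and $U(\theta_j)\ge w_j$. The rows with $w_j<1/(2k)$ have total weight at most $1/2$. Consequently

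$$\bar U\stackrel{\rm def}{=}\int U\,d\mu\ge\frac1{5k}. \tag{7}$$

Set $\lambda=\sqrt{dk}$, and note that $Bk\le d^2$ and $\lambda B\le d^2\varepsilon$. The *drift* is the vector field

$$v(y)=\frac\lambda{\sqrt q}\sum_{D\in\mathcal D}(-1)^{D/2}\sum_jz_j\,\frac{H_{D-1}(\langle\theta_j,y\rangle)}{\sqrt{(D-1)!}}\;\theta_j .$$

From now on $y$ is a standard Gaussian vector. Then $\mathbf E|v(y)|^2=\lambda^2\sum_jz_jU(\theta_j)\le d$.

For a unit vector $\theta$, $D\in\mathcal D$, and $1\le u\le D$, define the symmetric tensor

$$T_{D,u}=\lambda\sum_jz_j\langle\theta_j,\theta\rangle^u\,\theta_j^{\otimes(D-u)}.$$

Let $\|T_{D,u}\|_{(r)}$ be its operator norm as a matrix with $r$ row indices and $D-u-r$ column indices.

**LEMMA 4.** *For every unit vector $\theta$:*

1. *If $\chi=u+r\le D-q$, then $\|T_{D,u}\|_{(r)}\le\Lambda^{O(\chi)}\beta^{\chi-1}$.*
2. *If $r\ge q$ and $D-u-r\ge q$, then $\|T_{D,u}\|_{(r)}\le d^2\varepsilon$.*
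3. *If $u\ge2q$, then $|T_{D,u}|\le d^2\varepsilon$. Also $U(\theta)\le B$.*
4. *For all $u$, $|T_{D,u}|\le\Lambda^{O(u)}\beta^{u-1}$.*

*Moreover, for $r\le m/2$,*

$$\int|T_{D,D-r}|\,d(\mu+\sigma)(\theta)\le\Lambda^{O(r+1)}\lambda\bar U. \tag{8}$$

*Proof.* Let $\Gamma_r=\max_{j:z_j>0}\sum_{j'}z_{j'}|G_{jj'}|^r$. By Schur's test, the matrix with columns $\sqrt{z_j}\,\theta_j^{\otimes r}$ has squared operator norm at most $\Gamma_r$. By construction, $\Gamma_r\le B$ for $r\ge q$, and $\Gamma_D\le q/k$. Hölder's inequality and (4) give

$$\Gamma_{D-\chi}\le\frac qk\,d^{2\chi/(D-q)}\le\frac qk\,\Lambda^\chi\qquad(\chi\le D-q). \tag{9}$$

The matrix in question is $\lambda AA'^T$, where $A$ has columns $\sqrt{z_j}\langle\theta_j,\theta\rangle^u\theta_j^{\otimes r}$ and $A'$ has columns $\sqrt{z_j}\,\theta_j^{\otimes(D-\chi)}$. Part 2 follows at once. Part 3 follows from $\sum_jz_j\langle\theta_j,\theta\rangle^{2q}\le\Gamma_q\le B$.

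For part 1, since $z\le w$, the quantity $\|A\|^2$ is at most the Euclidean norm of the tensor $\int\langle a,\theta\rangle^{2u}a^{\otimes2r}d\mu(a)$. By Lemma 3, replacing $\mu$ by $\sigma$ changes that norm by $O(\chi^2\varepsilon)$. For $\sigma$, its square is

$$\iint\langle a,\theta\rangle^{2u}\langle a',\theta\rangle^{2u}\langle a,a'\rangle^{2r}\,d\sigma(a)\,d\sigma(a')\le(4\chi/d)^{2u+r}\le(4\chi/d)^{\chi+1},$$

by Hölder's inequality and (6). With (9), this gives

$$\|T_{D,u}\|_{(r)}^2\le\Lambda^{O(\chi)}\big(d^{-(\chi-1)/2}+d\varepsilon\big),$$

and part 1 follows from (4). Part 4 is the case $r=0$ of part 1 when $u\le D-q$, and follows from part 3 otherwise.

In (8), the integral against $\mu$ is at most $\lambda\sum_{j,j'}z_jw_{j'}|G_{jj'}|^{D-r}$. With exponent $D$ the sum is at most $q\bar U$. With exponent $q$ it is at most $B\le d^2q\bar U$. Now interpolate as in (9). The integral against $\sigma$ is at most $\lambda(2q/d)^q\le\lambda\varepsilon^4\le5\lambda\bar U$. ∎

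Put $V=\langle\theta,v(y)\rangle$ and

$$\tau^2=\tau^2(\theta)=\mathbf E[V^2]=\frac1q\sum_{D\in\mathcal D}|T_{D,1}|^2.$$

This is a quadratic form in $\theta$, bounded on the sphere by $\Lambda^{O(1)}$. Its $\sigma$-mean is $\bar\tau^2=\mathbf E|v|^2/d\le1$. Set $\Xi=\Lambda^2$, and fix an even integer $P=\Lambda^{O(1)}$ with

$$P\ge\Lambda^2\,\Xi^2(1+\sup\tau^2).$$

An $L$-Lipschitz function on the sphere is within $O(L\sqrt{t/d})$ of its mean in $L_t(\sigma)$ [5]. Hence

$$\|\tau^2-\bar\tau^2\|_{L_t(\sigma)}\le d^{-1/3}\qquad(1\le t\le P). \tag{10}$$

Applying Lemma 3 to the polynomial $(\tau^2-\bar\tau^2)^t$, we obtain

$$\int|\tau^2-\bar\tau^2|^t\,d(\mu+\sigma)\le2d^{-t/3}+\Lambda^{O(K)}\sqrt\varepsilon\le\varepsilon^{1/40}\qquad\text{for }t=2\lfloor K/20\rfloor. \tag{11}$$

### 3.3. Diagrams.

We need the joint distribution of $\langle\theta,y\rangle$ and $V$. Fix $0\le\xi\le\Xi$ and an integer $\nu\le P$.

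A *diagram* $\mathcal G$ on the vertices $1,\dots,\nu$ assigns to each vertex $a$ a number $D_a\in\mathcal D$ and an integer $1\le u_a\le D_a$. It joins distinct vertices $a,b$ by $e_{ab}\ge0$ edges, subject to $\sum_be_{ab}=D_a-u_a$. Let $\langle\mathcal G\rangle$ be the contraction of the tensors $T_{D_a,u_a}$ along the edges. It is a homogeneous polynomial in $\theta$ of degree $l(\mathcal G)=\sum_au_a$, which is even. Define

$$\operatorname{val}(\mathcal G)=\langle\mathcal G\rangle\prod_a\omega_a,\qquad\omega_a=\frac{(-1)^{D_a/2}(i\xi)^{u_a-1}\sqrt{(D_a-1)!}}{\sqrt q\,(u_a-1)!\,\prod_b\sqrt{e_{ab}!}}.$$

We use three standard identities [11], for a polynomial $F$ and unit vectors $x_a$:

$$\mathbf E\big[e^{i\xi\langle\theta,y\rangle}F(y)\big]=e^{-\xi^2/2}\,\mathbf E[F(y+i\xi\theta)],\qquad H_l(s+s')=\sum_r\binom lr s'^{\,r}H_{l-r}(s),$$

$$\mathbf E\prod_aH_{l_a}(\langle x_a,y\rangle)=\prod_al_a!\;\sum_{(e_{ab})}\prod_{a<b}\frac{\langle x_a,x_b\rangle^{e_{ab}}}{e_{ab}!}.$$

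The last sum is over loopless multigraphs with degrees $l_a$. Together they give

$$\mathbf E\big[e^{i\xi\langle\theta,y\rangle}V^\nu\big]=e^{-\xi^2/2}\sum_{\mathcal G}\operatorname{val}(\mathcal G).$$

Call $a,b$ *twins* if $u_a=u_b=1$ and all their edges join them to each other. Summed over the common value of $D$, a pair of twins contributes the factor $\tau^2$. Let $R_\nu$ be the sum of the values of the twin-free diagrams on $\nu$ vertices, with $R_0=1$. Then

$$\mathbf E\big[e^{i\xi\langle\theta,y\rangle}V^\nu\big]=e^{-\xi^2/2}\sum_{f\ge0}\binom\nu{2f}(2f-1)!!\;\tau^{2f}R_{\nu-2f}. \tag{12}$$

From here on, all diagrams are twin-free. Call $\{a,b\}$ a *couple* if $e_{ab}\ge30q$. Since $D_a\le42q$, couples are disjoint. A vertex $a$ coupled to $b$ has *excess* $\chi_a=D_a-e_{ab}$, and $u_a\le\chi_a\le12q$. Let $\chi(\mathcal G)$ be the total excess. The remaining vertices are *singles*. Their number $s$ has the parity of $\nu$.

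Contract the two tensors of each couple into one, and call the couples and singles *units*. Given any ordering of the units, view each tensor as a matrix from its edges with earlier units to its edges with later ones. Applying these matrices in turn shows that $|\langle\mathcal G\rangle|$ is at most the product of their operator norms. Each operator norm is at most the Euclidean norm. We now bound the factors and count the diagrams.

**Couples.** Suppose $\chi_a\ge\chi_b$. Then $\chi_a\ge2$, since $a,b$ are not twins. By parts 1 and 4 of Lemma 4, the Euclidean norm of the couple is at most

$$\|T_{D_a,u_a}\|_{(\chi_a-u_a)}\,|T_{D_b,u_b}|\le\big(\Lambda^{O(1)}\beta^{1/4}\big)^{\chi_a+\chi_b}. \tag{13}$$

This holds for every ordering.

**Singles.** Call a single *small* in an ordering if its operator norm is at most $d^2\varepsilon$. We claim that any prescribed single is small in some ordering, and that some ordering makes at least $s/75$ singles small.

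A single with $u_a\ge2q$ is always small. Any other single has more than $38q$ edges, and fewer than $30q$ of them go to any one unit. So its neighboring units can be divided into two groups, each receiving at least $6q$ edges. Indeed, take one unit that receives at least $6q$ edges if there is one, and otherwise add units until the total first reaches $6q$. Placing one group before the single and the other after it makes the single small, by part 2 of Lemma 4.

Now order the units by independent uniform times in $[0,1]$. With probability $1/3$, the time of our single lies in $[1/3,2/3]$. Given such a time, with probability at least $1/5$, a sixth or more of its edges to the first group lead to earlier units. Independently, the same holds for the second group and later units. So the single is small with probability at least $1/75$, which proves the claim.

**Counting.** A coupled vertex of excess $\chi_a$ is described by its partner, $D_a$, $u_a$, and the endpoints of at most $\chi_a$ other edges. This leaves $\Lambda^{O(\chi_a)}$ choices, and $\Xi|\omega_a|\le\Lambda^{O(\chi_a)}$. Even if we keep only $\beta^{\chi_a/5}$ of the gain in (13), the sum over these choices is at most

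$$\sum_{\chi\ge1}\big(\Lambda^{O(1)}\beta^{1/5}\big)^\chi\le\beta^{1/6}. \tag{14}$$

A factor $\beta^{\chi(\mathcal G)/20}$ therefore remains in reserve.

A single has $\Lambda^{O(K)}$ descriptions, including its position among the $\nu$ vertices. Both $\Xi|\omega_a|$ and its norm are at most $\Lambda^{O(K)}$. If we use an ordering with at least $s/75$ small singles, the sum over descriptions contributes, per single, at most

$$\Lambda^{O(K)}(d^2\varepsilon)^{1/75}\le\varepsilon^{1/100}. \tag{15}$$

**LEMMA 5.** *For $\nu\le P$, we have $\Xi^\nu|R_\nu|\le100^{-\nu}$. Furthermore, $\mathbf E[V^P]\le(1+\tau\sqrt P)^P$ and $\mathbf E|v|^P\le(8\sqrt d)^P$.*

*Proof.* By (14) and (15), $\Xi^\nu|R_\nu|\le(\beta^{1/6}+\varepsilon^{1/100})^\nu$. This gives the first claim, and (12) at $\xi=0$ then gives the second. Integrate the second claim over $\theta\sim\sigma$. The left side becomes at least $(P/6d)^{P/2}\,\mathbf E|v|^P$. By (10), the right side becomes at most $(3\sqrt P)^P$. ∎

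### 3.4. The response to the drift.

Set $\delta=m^{-1/2}$, $\eta=\frac1{32}\sqrt{h/d}$, and $\kappa=\eta\delta$. We compare steps of size $\kappa$ along $v$ and against it:

$$J(\xi)=\frac12\int\mathbf E\big[\cos\xi\langle\theta,y+\kappa v\rangle-\cos\xi\langle\theta,y-\kappa v\rangle\big]\,d(\mu-\sigma)(\theta).$$

Define the weight

$$W(\xi)=\big(e^{-\delta^2\xi^2/2}-e^{-2\delta^2\xi^2}\big)\,\xi^{-1-p}\qquad(\xi>0).$$

It is positive, $\int_0^\infty W=O(1)$, and $\int_\Xi^\infty W=O(\varepsilon)$. The accuracy of the matrix forces the weighted response to be small.

**LEMMA 6.** $\int_0^\infty W(\xi)J(\xi)\,d\xi=O(\varepsilon)$.

*Proof.* Let $g$ be a standard Gaussian vector independent of $y$. Consider the four points $x=y\pm\kappa v(y)+\delta'g$, where $\delta'\in\{\delta,2\delta\}$. The identity

$$|s|^p=C_p\int_0^\infty(1-\cos\xi s)\,\xi^{-1-p}\,d\xi$$

shows that $\int WJ$ is a fixed linear combination of the four numbers $\mathbf E[\Delta(x)]$. It suffices to bound each of them.

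By Lemma 5, $|v|\le16\sqrt d$ except with probability $2^{-P}$. Given such a $y$, the drift amounts to translating $g$ by a vector of squared length at most $h/4$. The likelihood ratio of this translation has second moment at most $e^{h/4}$. Since $y+\delta'g$ is rotation invariant, Cauchy–Schwarz gives

$$\Pr[x\in\mathcal B]\le2^{-P}+e^{h/8}e^{-h/2}\le\varepsilon^4.$$

Lemma 5 also gives $\mathbf E|x|^4=O(d^2)$. By (5), $|\mathbf E[\Delta(x)]|=O(\varepsilon+d\varepsilon^2)=O(\varepsilon)$. ∎

The next lemma shows that the diagrams with one vertex account for the response.

**LEMMA 7.** *Uniformly for $0\le\xi\le\Xi$,*

$$J(\xi)=\frac{\kappa\lambda}{\sqrt q}\sum_{D\in\mathcal D}\frac{\xi^De^{-\xi^2/2}}{\sqrt{(D-1)!}}\int e^{-\xi^2\kappa^2\tau^2/2}\,U_D\,d\mu\;+\;O\big(\varepsilon+\beta^{1/6}\kappa\lambda\bar U\big).$$

*Proof.* The function of $\theta$ being integrated in $J$, including the factor $1/2$, is the real part of $\mathbf E[e^{i\xi\langle\theta,y\rangle}\,i\sin(\xi\kappa V)]$. Expand the sine up to degree $P-1$. By Lemma 5 and the choice of $P$, the remainder is at most $2^{-P}$. Write $A=\xi^2\kappa^2\tau^2/2\le P/\Lambda^2$. By (12), the expansion equals

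$$e^{-\xi^2/2}\sum_{\nu<P\text{ odd}}\frac{(i\xi\kappa)^\nu}{\nu!}R_\nu\sum_{2f<P-\nu}\frac{(-A)^f}{f!}.$$

The inner sum differs from $e^{-A}$ by at most $2^{-P}$ if $\nu\le P/2$, and by at most $e^A$ otherwise. Lemma 5 therefore yields

$$J(\xi)=\int e^{-\xi^2/2}e^{-A}\sum_{\nu<P\text{ odd}}\frac{(i\xi\kappa)^\nu}{\nu!}R_\nu\;d(\mu-\sigma)+O(2^{-P}). \tag{16}$$

Every diagram contributes a real number, because $l(\mathcal G)$ is even. The term $\nu=1$, integrated against $\mu$, is the main term of the lemma. Its integral against $\sigma$ is at most $\Lambda^{O(1)}\lambda\varepsilon^4\le\varepsilon$, by (6) and the inequality $\xi^l/\sqrt{l!}\le e^{\xi^2/2}$. We sort the diagrams with $\nu\ge3$ by their number $s$ of singles, which is odd.

**The case $s\ge150$.** By (14) and (15), these contribute at most $O(1)\sum_{s\ge150}\varepsilon^{s/100}=O(\varepsilon)$.

**The case $s=1$.** Let the single have parameters $D,u$. All of its $r=D-u$ edges lead to couples, so $r\le\chi(\mathcal G)$. Once the coupled vertices are described, only its position and $D$ remain to be chosen. Its coefficient satisfies

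$$|\omega|\le D^{r/2}\,\frac{\xi^{u-1}}{\sqrt{(u-1)!}}\le\Lambda^{O(r)}e^{\xi^2/2}.$$

The exponential cancels the one in (16). The remaining factors $\Lambda^{O(r+1)}$ are absorbed in (14), since there is at least one couple.

If $r\le m/2$, use (8) and retain one factor $\kappa$. These diagrams contribute $O(\beta^{1/6}\kappa\lambda\bar U)$. If $r>m/2$, choose an ordering in which the single is small. The reserve factor is at most $\beta^{m/40}\le d^{-2}$, so these diagrams contribute $O(\varepsilon)$.

**The case $3\le s<150$.** Here we also need cancellation between $\mu$ and $\sigma$. Choose an ordering in which a single with the least $u_a$ is small. Bound the other singles by part 4 of Lemma 4. They carry at least half of the sum of $u_a-1$ over all singles. The coupled vertices satisfy $\sum u_a\le\chi(\mathcal G)$. Hence the norms of the singles and the reserve factor have product at most $\varepsilon\Lambda^{O(K)}\beta^{l(\mathcal G)/20}$. The singles have $\Lambda^{O(K)}$ descriptions in all, and their coefficients multiply to at most $\Lambda^{O(K)}$.

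Summing by (14), the diagrams with $l(\mathcal G)>K/10$ contribute at most $\varepsilon\Lambda^{O(K)}\beta^{K/200}=O(\varepsilon)$. The others contribute $\int e^{-A}F\,d(\mu-\sigma)$, where $F$ is an even polynomial of degree at most $K/10$ and $\sup|F|\le\varepsilon\Lambda^{O(K)}$.

Replace $e^{-A}$ by its Taylor polynomial in $\tau^2$ about $\bar\tau^2$, of degree $t-1$, with $t$ as in (11). The pointwise error is at most $\Lambda^{O(K)}|\tau^2-\bar\tau^2|^t$, so the integral changes by at most $\Lambda^{O(K)}\varepsilon^{1+1/40}$. The new integrand is an even polynomial of degree at most $K/2$, bounded by $\varepsilon\Lambda^{O(K)}$. By Lemma 3, its integral has absolute value at most $\Lambda^{O(K)}\varepsilon^{3/2}$. Both bounds are $O(\varepsilon)$. ∎

*Proof of Lemma 2.* By (11), $\mu\{\tau^2>2\}\le\varepsilon^{1/40}$. Since $U\le B\le5d^2\bar U$, the set $\{\tau^2\le2\}$ carries at least half of the integral $\bar U$.

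Integrate Lemma 7 against $W$. Every term of the main sum is nonnegative, so for each $D$ we may keep only $\xi\in[\sqrt D,\sqrt D+1]$ and $\tau^2\le2$. There,

$$W(\xi)=\Omega(m^{-(1+p)/2}),\qquad\frac{\xi^De^{-\xi^2/2}}{\sqrt{(D-1)!}}=\Omega(m^{1/4}),\qquad\xi^2\kappa^2\tau^2=O(1),$$

where the second estimate is Stirling's formula. As $\kappa\sqrt q=\Theta(\eta)$, the main term contributes

$$\Omega\big(\eta\lambda\bar U\,K^{-p/2-1/4}\big).$$

This absorbs the error $O(\beta^{1/6}\kappa\lambda\bar U)$, because $K\le2\Lambda$. The range $\xi>\Xi$ contributes $O(\varepsilon)$, because $|J|\le2$. Lemma 6 now gives $\eta\lambda\bar U\,K^{-p/2-1/4}=O(\varepsilon)$. By (7), $\eta\lambda\bar U=\Omega(\sqrt{h/k})$, and the lemma follows. ∎

### 3.5. A hard set of vectors.

Suppose that $K>K_0$, $\log(1/\varepsilon)\le d^\alpha$, and $\varepsilon^{-40}\le n<\infty$. Put $h=\min\{d,\frac12\log n\}$, so that $h\ge20\log(1/\varepsilon)$. Let $X$ consist of the $d$ coordinate vectors and $n-d$ independent samples from $\sigma$.

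Let $k_0=\lfloor d/\varepsilon^2\rfloor$. Consider the $k_0$-by-$d$ matrices whose entries are multiples of $\varepsilon/(k_0d)$ in $[-2,2]$. There are at most $\exp(\varepsilon^{-5})$ of them. Call one *bad* if it violates (1), with $2\varepsilon$ in place of $\varepsilon$, on a set of measure greater than $e^{-h}$. The probability that $X$ misses this set is at most $\exp(-\sqrt n/2)$. By a union bound, we can fix $X$ so that every bad matrix fails on some point of $X$.

Now let $\Phi$ satisfy (1) on $X$ with $k\le k_0$ rows. Its entries lie in $[-2,2]$, because $X$ contains the coordinate vectors. Pad it with zero rows and round the entries toward zero onto the grid. This changes $\|\Phi x\|_p$ by at most $\varepsilon$ on the sphere, so the rounded matrix is not bad. It has at most $k$ nonzero rows, and Lemma 2 applies to them with accuracy $2\varepsilon$. Hence $k=\Omega(\varepsilon^{-2}K^{-p-1/2}h)$. The same bound is trivial if $k>k_0$, and the case $n=\infty$ follows by monotonicity. Together with Lemma 1, this proves our main result.

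**THEOREM 1.** *For every $1\le p<2$ there are constants $c,C>0$ such that the following holds. Let $d\ge3$, $\exp(-d^c)\le\varepsilon\le d^{-C}$, and $\varepsilon^{-C}\le n\le\infty$. Then $k_p(n,d,\varepsilon)$ satisfies (2). In particular, if also $n\le e^d$, then*

$$k_p(n,d,\varepsilon)=\Theta\left(\frac{\log n}{\varepsilon^2}\left(\frac{\log d}{\log(1/\varepsilon)}\right)^{p+1/2}\right).$$

The function $\|\Phi x\|_1$ is the support function of the sum of the segments $[-\Phi_j,\Phi_j]$, where $\Phi_j$ is the $j$th row. So the case $p=1$, $n=\infty$ can be restated geometrically.

**THEOREM 2.** *There are absolute constants $c,C>0$ such that, for $d\ge3$ and $\exp(-d^c)\le\varepsilon\le d^{-C}$, the least number of segments whose Minkowski sum lies between the Euclidean balls of radii $1-\varepsilon$ and $1+\varepsilon$ is*

$$\Omega\big(d\varepsilon^{-2}K^{-3/2}\big)\qquad\text{and}\qquad O\big(d\varepsilon^{-2}K^{-3/2}\log K\big).$$

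## 4. Concluding remarks.

**The remaining logarithm.** Our bounds do not match when $\log n$ is much larger than $d$ and $K$ is unbounded. The upper bound pays for a net of $\exp O(d\log K)$ directions, whereas the drift exploits only events of probability $\exp(-O(d))$.

QUESTION 3. *Is the factor $\log K$ in Theorem 2 necessary?*

**Other precisions.** Lemma 1 allows $\varepsilon$ to be arbitrarily small. The lower bound uses $\log(1/\varepsilon)\le d^c$ to sum the diagrams, and $\varepsilon\le d^{-C}$ to absorb fixed powers of $d$. It would be interesting to find one formula that covers all precisions, including the fixed-dimensional regime of [7].

**Nonlinear maps and running time.** Theorem 1 concerns linear maps. We do not know whether nonlinear embeddings of finite subsets of $\mathbb R^d$ can do better in the same range. The matrix of section 2 is dense, and we leave open whether the same number of rows can be achieved by a fast transform in the manner of [1].

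## REFERENCES

[1] N. Ailon and B. Chazelle, *The fast Johnson–Lindenstrauss transform and approximate nearest neighbors*, SIAM J. Comput., 39 (2009), pp. 302–322.

[2] N. Alon and B. Klartag, *Optimal compression of approximate inner products and dimension reduction*, in Proceedings of FOCS, 2017.

[3] S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Math., 7 (1938), pp. 36–44.

[4] B. Barak et al., *Beating the random assignment on constraint satisfaction problems of bounded degree*, in Proceedings of APPROX/RANDOM, 2015.

[5] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[6] J. Bourgain and J. Lindenstrauss, *Distribution of points on spheres and approximation by zonotopes*, Israel J. Math., 64 (1988), pp. 25–31.

[7] J. Bourgain, J. Lindenstrauss, and V. Milman, *Approximation of zonoids by zonotopes*, Acta Math., 162 (1989), pp. 73–141.

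[8] T. Figiel, J. Lindenstrauss, and V. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math., 139 (1977), pp. 53–94.

[9] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math., 50 (1985), pp. 265–289.

[10] V. Jain, *The sharp dimension bound in the Johnson–Lindenstrauss lemma*, arXiv:2608.13782, 2026.

[11] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[12] W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math., 26 (1984), pp. 189–206.

[13] K. G. Larsen and J. Nelson, *Optimality of the Johnson–Lindenstrauss lemma*, in Proceedings of FOCS, 2017.

[14] Y. Li, *A near-optimal lower bound for $\ell_p$-subspace embeddings*, arXiv:2608.14201, 2026.

[15] Y. Li, *Optimal embeddings of constant-dimensional subspaces of $L^p$ into $\ell_p^N$*, arXiv:2607.11747, 2026.

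[16] Y. Li, R. Wang, and D. P. Woodruff, *Tight bounds for the subspace sketch problem with applications*, arXiv:1904.05543, 2019.

[17] J. Matoušek, *Improved upper bounds for approximation by zonotopes*, Acta Math., 177 (1996), pp. 55–73.

[18] G. Paouris, P. Valettas, and J. Zinn, *Random version of Dvoretzky's theorem in $\ell_p^n$*, arXiv:1510.07284, 2015.

[19] F. Portier and J. Segers, *Monte Carlo integration with a growing number of control variates*, J. Appl. Probab., 56 (2019), pp. 1168–1186.

[20] V. Reis and T. Rothvoss, *Linear-size $\ell_1$ sparsifiers*, arXiv:2606.28147, 2026.

[21] J. W. Siegel, *Optimal approximation of zonoids and uniform approximation by shallow neural networks*, Constr. Approx., 2025.

[22] E. Subag, *Following the ground states of full-RSB spherical spin glasses*, Comm. Pure Appl. Math., 74 (2021), pp. 1021–1044.
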